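# The Limits of Learning Bit by Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a complex environment cannot learn everything. The standard information-theoretic remedy is to give it a learning target and have it trade reward for information about that target. We show that there are easy problems for which no target works. For every horizon $T$, we construct a bandit in which one agent has regret at most $2$ and every information-directed agent has regret at least $T-2$. The agent may choose any target, replace it at every step, and measure information by Shannon entropy, Tsallis entropy, variance, or any $f$-divergence. A variant defeats any given amount of information lookahead. For Shannon information, we show that the worst-case price of learning an easy problem through a target is linear in the number of possible observations, up to logarithmic factors. Finally, we identify a notion of information, based on Körner's graph entropy, that escapes the lower bound. It retains the classical regret bounds and has regret at most $3$ on our hard bandit.

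# 1 Introduction

*"I do not seek. I find."*

This remark, attributed to Pablo Picasso, draws a distinction that matters for agent design. To seek something, one must be able to say beforehand what it is. Some useful knowledge cannot be described in advance. A newcomer who asks a neighbor to recommend a restaurant will probably learn of a good one. Yet for any particular restaurant, the chance of learning anything about it is negligible. We will see that agents that seek information can be blind to opportunities of this kind.

## 1.1 Learning Targets

Lu et al. (2021) organize the design of data-efficient agents around a *learning target*, a random variable that specifies what the agent should find out. The agent weighs expected shortfall against information about the target, for example by information-directed sampling (IDS) (Russo and Van Roy, 2018). The target is meant to lift what Lu et al. call the curse of curiosity: learning should not take as long as identifying the whole environment.

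There has been much progress in choosing targets. Examples include satisficing actions (Russo and Van Roy, 2022), rate-distortion targets recomputed at every step (Arumugam and Van Roy, 2021), surrogate environments (Hao and Lattimore, 2022), and growing sequences of targets (Xu, Zhu, and Van Roy, 2026). Other work replaces Shannon entropy by other potentials (Lattimore and György, 2021). Devraj, Van Roy, and Xu (2021) found that one such replacement, Tsallis entropy, makes little difference in experiments.

Two questions underlie this program, and both arise from the closing remarks of Lu et al. If a problem can be learned efficiently, is there always a target that makes information seeking efficient? And is the bit the right unit of information? We answer both in the negative.

## 1.2 Information Versus Usefulness

It has long been understood that the amount of information in an observation does not determine its value (Howard, 1966). Particular information-seeking objectives are also known to fail on particular problems (Hao, Lattimore, and Qin, 2022; Kandemir and Çelikok, 2026; Viteri et al., 2026). Such examples leave open the reply that the designer chose the wrong objective. To our knowledge, no earlier regret lower bound holds for all targets at once.

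Our approach comes from the comparison of experiments (Blackwell, 1953; Torgersen, 1991). Körner and Marton (1977) showed that one channel can carry more mutual information than another about every message, without being able to simulate it. We need a much stronger separation. One observation must simulate another *exactly* for every target with a bounded number of values. It must also remain useless when repeated for the agent's entire lifetime.

## 1.3 Preview

Section 2 defines a broad class of information-directed agents. Section 3 proves the main result: all of them incur essentially maximal regret on a problem that one observation solves. Section 4 determines how rich observations must be for Shannon information to fail. Section 5 presents a measure of information that succeeds because it selects the target after the observation arrives.

# 2 Environments, Targets, and Agents

## 2.1 Bandits and Regret

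A bandit environment $\mathcal E=(\mathcal A,\mathcal O,\rho)$ has finite action and observation sets. Action $a$ produces an observation $o\sim\rho(\cdot|a)$ and a reward $r(a,o)\in[0,1]$. The function $\rho$ is random, with a known prior $\mu_0$. A *belief* is any distribution over the possible environments.

Let $\overline R_a$ be the mean reward of action $a$ given $\mathcal E$, and let $\overline R_*=\max_a\overline R_a$. An agent $\pi$ selects $A_t$ based on the history $H_t$, and
$$\mathrm{Regret}(T|\pi)=\sum_{t=0}^{T-1}\mathbb E[\overline R_*-\overline R_{A_t}].$$
We measure entropy $\mathbb H$ and mutual information $\mathbb I$ in nats.

## 2.2 Targets and Information-Directed Sampling

A *target* $\chi$ is a possibly randomized function of the environment. Its randomization is independent of future observation noise. The function may be selected based on the history.

An *experiment* is an observation whose distribution is specified for each environment. An action distribution $\nu$ defines the experiment $Y_\nu=(A,O)$, where $A\sim\nu$ and $O\sim\rho(\cdot|A)$. Given a target and an action $A_\chi$ determined by it, IDS solves
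$$\min_\nu\ \frac{\Delta(\nu)_+^2}{g(\nu)},\qquad \Delta(\nu)=\mathbb E[\overline R_{A_\chi}-\overline R_A],\qquad g(\nu)=\mathbb I(\chi;Y_\nu),\tag{1}$$
under the current posterior. We set $0/0=0$ and $x/0=\infty$ for $x>0$. Ties are broken in favor of higher expected reward.

## 2.3 Comparing Experiments

**Definition 1.** An experiment $Y$ *$k$-dominates* $Y'$ if, for any $k$ beliefs, there is one Markov kernel that maps the distribution of $Y$ to that of $Y'$ under each of those beliefs.

Equivalently, for every belief and every target $\chi$ with at most $k$ values, $Y$ can be garbled into a variable that has the same joint distribution with $\chi$ as $Y'$ does. For such a target, anything that can be done with $Y'$ can be done with $Y$.

A *score* $J$ assigns a number to each experiment. We call it *$k$-local* if $J(Y)\ge J(Y')$ whenever $Y$ $k$-dominates $Y'$. The usual measures of information have this property, even for arbitrarily large targets.

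**Lemma 1. (local scores)** *For every belief and every $k\ge2$, the following scores are $k$-local.*

*(a) For any target $\chi$, the mutual information $\mathbb I(\chi;Y)$. More generally, $\mathbb E[\mathbf d(\mathbb P(Y\in\cdot|\chi)\,\|\,\mathbb P(Y\in\cdot))]$ for any divergence $\mathbf d$ that satisfies the data-processing inequality.*

*(b) For any target $\chi$, the expected reduction of an uncertainty measure $\sum_j\phi_j(\mathbb E[f_j(\chi)])$, with each $\phi_j$ concave and each $f_j$ bounded. This includes Tsallis entropies and sums of variances.*

*(c) For a target $\chi$ with at most $k$ values, any function of the distribution of $(\chi,Y)$ that garbling $Y$ cannot increase.*

*Nondecreasing functions of $k$-local scores, such as sums and maxima, are also $k$-local.*

*Proof.* Part (c) and the last assertion follow from the definitions. For (a), apply Definition 1, separately for each $x$, to the current belief and the belief conditioned on $\chi=x$. For (b), rescale $f_j$ to take values in $[0,1]$. Let $\chi_j$ be a binary target that equals one with probability $f_j(\chi)$. Then $\mathbb E[f_j(\chi)|Y]=\mathbb P(\chi_j=1|Y)$. By Jensen's inequality, the $j$th term is a score of type (c). ∎

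**Definition 2.** An agent is *$k$-information-directed* if, at each time, it selects a $k$-local score $J_t$ and samples its action from an efficient distribution $\nu$. Here $\nu$ is *efficient* if no $\nu'$ has both strictly higher expected reward and $J_t(Y_{\nu'})\ge J_t(Y_\nu)$.

The definition asks only that the agent never pay more for no more information. It covers (1) with any sequence of targets, and any maximizer of reward plus a nonnegative multiple of information. It also covers (1) with a constant added to the numerator, which is the pessimistic adjustment of Lu et al. (2021).

# 3 An Environment That Defeats Every Target

## 3.1 Referrals and Surveys

Fix a horizon $T\ge4$ and let
$$\beta=\sigma=1/T,\qquad p=1/T^2,\qquad B=12T^2.$$

**Example 1. (referrals and surveys)** There are $n$ arms, divided into blocks of size $B$. Each block contains one *good* arm, chosen uniformly and independently across blocks. Let $\theta_i\in\{0,1\}$ indicate whether arm $i$ is good. The agent has $n+2$ actions.

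- **Pulling arm $i$** reveals $\theta_i$. The reward is $1$ if the arm is good and $1/T$ otherwise.
- **A referral** names one arm and pays $0$. With probability $1-\beta$, the named arm is uniform among good arms. Otherwise, it is uniform among all arms.
- **A survey** pays $1/T$. With probability $p$ it is *clear* and reveals $\theta$. Otherwise it is *faint* and reveals independent signs $Z_1,\ldots,Z_n\in\{-1,1\}$ with $\mathbb E[Z_i|\theta]=\sigma\theta_i$.

**Theorem 1. (no target suffices)** *For all integers $T\ge4$ and $k\ge2$, there is an $n=(kT)^{O(k)}$ for which Example 1 has the following properties.*

*(i) Some agent satisfies $\mathrm{Regret}(T|\pi)\le2$.*

*(ii) Every $k$-information-directed agent satisfies $\mathrm{Regret}(T|\pi)\ge T-2$.*

The case $k=2$, for which $n$ is polynomial in $T$, already covers parts (a) and (b) of Lemma 1 with targets of any size.

A faint survey is a form of randomized response (Warner, 1965). It accurately reports averages over large groups while concealing individuals. The main step of the proof is to show that any $k$ beliefs can distinguish only a bounded number of kinds of arms. For those beliefs, group averages are enough to fabricate a referral. The rare clear survey removes the remaining error.

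**Lemma 2. (surveys dominate referrals)** *Let $\zeta=p\beta$, $M=\lceil4kB/\zeta\rceil^k$, and $\alpha=\beta\zeta/(6B^2)$. If $n\ge M/(\sigma^2\alpha^3)$, then a survey $k$-dominates a referral.*

*Proof.* A referral names arm $i$ with probability $v_i(\theta)/n$, where
$$v_i(\theta)=\beta+(1-\beta)B\theta_i\in[\beta,B],\qquad \frac1n\sum_iv_i(\theta)=1.$$
Fix beliefs $\mu_1,\ldots,\mu_k$. For a signed measure $e$, write $e(f)=\sum_\theta e(\theta)f(\theta)$.

*Step 1: Grouping arms.* Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the span of the beliefs under the $\ell_1$ norm, and extend the functionals by the Hahn–Banach theorem. This gives $d\le k$ signed measures $e_j$ of norm one and functions $\varphi_j(\theta)\in[-1,1]$ such that
$$\mu_l=\sum_{j=1}^d\mu_l(\varphi_j)\,e_j\qquad\text{for every }l.$$

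Let $c_{ij}=e_j(v_i)\in[-B,B]$. Partition the arms into at most $M$ groups so that, within each group and for each $j$, the numbers $c_{ij}$ differ by at most $\zeta/(2k)$. Let $\bar v_i(\theta)$ and $\bar c_{ij}$ denote averages over the group containing $i$, and define
$$\tilde v_i(\theta)=\bar v_i(\theta)+\sum_{j=1}^d(c_{ij}-\bar c_{ij})\varphi_j(\theta).$$
Then
$$|\tilde v_i-\bar v_i|\le\zeta/2,\qquad \frac1n\sum_i\tilde v_i=1,\qquad \mu_l(\tilde v_i)=\mu_l(v_i).\tag{2}$$
The last identity holds because $\mu_l(v_i)-\mu_l(\bar v_i)=\sum_j\mu_l(\varphi_j)(c_{ij}-\bar c_{ij})$. It therefore suffices to garble a survey so that, given any $\theta$, it names arm $i$ with probability $\tilde v_i(\theta)/n$.

*Step 2: Faint surveys.* Call a group *large* if it has at least $\alpha n/M$ arms. For $i$ in a large group, let $\hat v_i$ be the projection of $\beta+(1-\beta)B\bar Z_i/\sigma$ onto $[\beta,B]$, where $\bar Z_i$ is the group average of the signs. Before projection, this estimate has mean $\bar v_i$ and variance at most $B^2M/(\sigma^2\alpha n)\le\alpha^2B^2$. Hence, with all expectations conditioned on $\theta$,
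$$\mathbb E|\hat v_i-\bar v_i|\le\alpha B.$$

The other groups contain at most $\alpha n$ arms in total. For these arms, set $\hat v_i=\beta\le\bar v_i$. The average $s=\frac1n\sum_i\hat v_i$ then satisfies $s\ge\beta$ and $\mathbb E|s-1|\le2\alpha B$.

After a faint survey, name arm $i$ with probability $\hat v_i/(ns)$. Let $G_i(\theta)$ be the expectation of this probability. Since $\hat v_i/s\le\hat v_i+(B/\beta)|s-1|$,
$$nG_i(\theta)\le\bar v_i+\alpha B+2\alpha B^2/\beta\le\bar v_i+\zeta/2.$$

*Step 3: Clear surveys.* Since $p\bar v_i\ge\zeta$, the preceding bound and (2) give
$$(1-p)\,nG_i(\theta)\le\bar v_i-\zeta/2\le\tilde v_i.$$
The numbers $\big(\tilde v_i(\theta)/n-(1-p)G_i(\theta)\big)/p$ are therefore nonnegative, and they sum to one. A clear survey reveals $\theta$, so we can name an arm according to these probabilities. Overall, arm $i$ is named with probability exactly $\tilde v_i(\theta)/n$. ∎

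## 3.2 A Regret Lower Bound

**Lemma 3. (surveys are useless)** *An agent that never requests a referral pulls a good arm during the first $T$ steps with probability at most $1/T$.*

*Proof.* Consider a time $t<T$ at which all surveys so far have been faint and all pulled arms have been bad. The posterior is a product over blocks. Within a block, the probability that an unpulled arm $i$ is good is proportional to the product of $1+\sigma Z_i$ over past surveys. This product lies between $(1-1/T)^T\ge1/4$ and $(1+1/T)^T\le e$. Every arm is therefore good with posterior probability at most
$$\frac{4e}{B-T}\le\frac1{T^2}.$$
The next survey is clear with probability $1/T^2$. Whichever action is taken, the first good pull or clear survey occurs at time $t$ with probability at most $1/T^2$. Summing over $t$ completes the proof. ∎

*Proof of Theorem 1.* Let $n$ be the smallest multiple of $B$ that satisfies the condition of Lemma 2.

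For (i), request one referral and pull the named arm thereafter. The arm is bad with probability at most $\beta$, so regret is at most $1+(T-1)\beta\le2$.

For (ii), suppose that $\nu$ assigns positive probability to the referral. Let $\nu'$ move that probability to the survey. This strictly increases expected reward. Moreover, $Y_{\nu'}$ $k$-dominates $Y_\nu$: with probability $\nu(\text{referral})/\nu'(\text{survey})$, relabel a survey as a referral and apply the kernel from Lemma 2. Hence $\nu$ is not efficient for any $k$-local score, and the agent never requests a referral.

By Lemma 3, with probability at least $1-1/T$, the agent earns $1/T$ at every step. Its regret is at least $(1-1/T)(T-1)\ge T-2$. ∎

The regret bound of Lu et al. (2021) remains valid. Theorem 1 shows that, for IDS in this environment, no target can make that bound smaller than $T-2$.

Other general principles fail here too. Thompson sampling never requests a referral, because a referral is never optimal. The estimation-to-decisions rule of Foster et al. (2021) minimizes the worst case, over environments, of shortfall minus a multiple of squared Hellinger distance to an estimate. If the estimate is a mixture of possible environments, Lemma 2 shows that replacing referrals by surveys strictly lowers this objective. Lemma 3 therefore applies to both agents.

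## 3.3 Longer Information Horizons

The $\tau$-information ratio of Lu et al. (2021) compares the shortfall of the current action with information gained over the next $\tau$ steps. Such lookahead does not remove the difficulty.

Modify Example 1 so that a pull pays $1/T$ immediately, while the outcome $\theta_i$ and the remaining reward $(1-1/T)\theta_i$ arrive $\tau$ steps later. The horizon is $T+\tau$. Regret and shortfall are measured against an optimal policy that knows $\theta$, so they account for delayed rewards.

A *lookahead agent* compares adaptive $\tau$-step plans by two criteria. One is the expected shortfall of the first action. The other is a $k$-local score of the plan's record, which consists of its coin tosses, actions, and observations. At each time, the agent executes the first action of a plan that is efficient with respect to these criteria.

**Corollary 1.** *For every $\tau$, some agent has regret at most $2$ in the delayed environment, and every lookahead agent has regret at least $T-2$.*

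*Proof.* The agent from Theorem 1(i) still has regret at most $2$.

Fix a target with at most $k$ values, and write $Y\succeq Y'$ if $Y$ can be garbled to reproduce the joint distribution of $Y'$ and the target. Let $F$ be any side information that is independent of the fresh observation noise. Applying Lemma 2 conditionally on $F$ gives
$$(F,\text{survey})\succeq(F,\text{referral}).\tag{3}$$

We claim that, for $j\le\tau$, the pair $(F,\ j\text{ surveys})$ can be garbled into $F$ together with the new observations of any $j$-step plan that has access to $F$. We use induction on $j$; the case $j=0$ is trivial. Treat the first action and observation as additional side information, and replace the remaining steps by $j-1$ surveys. Then treat those surveys as side information, and replace the first observation by a survey. This uses (3) if the first action is a referral. If it is a pull, there is nothing to reproduce, since the outcome arrives after the plan ends.

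Now let $F$ consist of the outcomes of earlier pulls that fall due during the next $\tau$ steps. Every plan observes these. On the event that a plan would begin with a referral, replace it by $\tau$ surveys. By the claim, the score does not decrease. If the event has positive probability, the shortfall of the first action strictly decreases. Thus the agent never requests a referral.

Its first $T$ steps can be simulated in Example 1 by withholding outcomes. By Lemma 3, it pulls at most one good arm in expectation during those steps. Later pulls earn no delayed reward within the horizon. Its regret is therefore at least $(1-1/T)(T-1)\ge T-2$. ∎

# 4 How Rich Must Observations Be?

A survey is a large observation. For Shannon information, the same failure occurs with observations of only $\log_2T+O(\log\log T)$ bits.

**Theorem 2. (short observations)** *There is a constant $C$ such that, for every sufficiently large power of two $n$, there is a bandit with $|\mathcal O|=2n$ and $\mathbb H(\mathcal E)\le Cn\ln^2n$ that has the following properties.*

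*(i) Some agent has regret at most $C\ln^2n$ at every horizon up to $n$.*

*(ii) Every information-directed agent whose scores are mutual informations, with any sequence of targets, has regret at least $T/4$ at horizon $T=\lfloor n/(10^5\ln n)\rfloor$.*

The proof is in Appendix B. The lower bound is exponential in the length of an observation. It is also of order $\mathbb H(\mathcal E)$, up to logarithmic factors. In this example, no target lifts the curse of curiosity.

The dependence on $|\mathcal O|$ is essentially the worst possible. Let $m$ be the smallest constant such that, almost surely,
$$\Big(\sum_o\sqrt{\rho(o|a)}\Big)^2\le m\qquad\text{for all }a.$$
We have $m\le|\mathcal O|$, and $m=1$ when observations are determined by the environment and the action.

**Theorem 3. (a matching upper bound)** *For every prior over bandits, every agent $\pi$, every $N\ge1$, and every $\delta\in(0,1]$, there is a fixed target for which IDS satisfies, for all $T$,*
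$$\mathrm{Regret}(T|\pi_{\rm IDS})\le\left(\frac{\mathrm{Regret}(N|\pi)}N+\delta\right)T+\frac{114N^2}{\delta}\sqrt{mT\ln(Q+1)},$$
*where $Q=\lceil|\mathcal O|\ln(10N/\delta)\rceil$.*

The proof, in Appendix C, builds the target from $\pi$, so this is an existence result. The bound depends on neither $|\mathcal A|$ nor $\mathbb H(\mathcal E)$.

Together, the two theorems identify the price of learning through a target. Suppose some agent attains a small constant average regret within $\operatorname{polylog}|\mathcal O|$ steps. Then IDS with the best target comes within any fixed tolerance of it in $\tilde O(|\mathcal O|)$ steps, and in the worst case it needs $\tilde\Omega(|\mathcal O|)$.

# 5 Choosing the Target Afterward

A referral says little about any good arm selected beforehand. Its value lies in changing which good arm is easiest to learn. This suggests crediting an observation for the effect it has on the choice of target.

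Let $S\subseteq\mathcal A$ be the random set of optimal actions. For a belief $\mu$, define
$$\Psi(\mu)=\min_q\ \mathbb E_\mu\left[\ln\frac1{q(S)}\right],$$
where $q$ ranges over distributions on actions. This is the quantity underlying graph entropy (Körner, 1973; Csiszár et al., 1990). It is also a Bayesian counterpart of the logarithm of the fractional covering number of Chen et al. (2024).

The quantity $\Psi$ is the least information in any target that is an optimal action:
$$\Psi(\mu)=\min\{\mathbb I(\chi;\mathcal E):\chi\in S\text{ almost surely}\}.\tag{4}$$
Indeed, if such a target has marginal distribution $q$, then
$$\mathbb I(\chi;\mathcal E)=\mathbb E[\mathbf d_{\rm KL}(\mathbb P(\chi\in\cdot|\mathcal E)\|q)]\ge\mathbb E[\ln(1/q(S))].$$
Conversely, take a minimizing $q$ and draw $\chi$ from $q(\cdot|S)$. Then $\mathbb I(\chi;\mathcal E)\le\mathbb E[\mathbf d_{\rm KL}(q(\cdot|S)\|q)]=\Psi(\mu)$.

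Let $\mu'$ be the posterior after observing $Y_\nu$, and define the *Körner gain*
$$g_\Psi(\nu)=\Psi(\mu)-\mathbb E[\Psi(\mu')].$$
*Körner-IDS* solves (1) with $g=g_\Psi$ and $\Delta(\nu)=\mathbb E[\overline R_*-\overline R_A]$. If the optimal action is always unique, $\Psi$ is its entropy and we recover ordinary IDS. The agent of Arumugam and Van Roy (2021) also recomputes its target, but holds it fixed when scoring an action. Here the target is recomputed inside the expectation.

**Theorem 4. (Körner-IDS)**

*(i) Suppose that, for every belief and every target $\chi\in S$, some $\nu$ satisfies $\Delta(\nu)^2\le\Gamma\,\mathbb I(\chi;Y_\nu)$. Then Körner-IDS has regret at most $\sqrt{\Gamma\,\Psi(\mu_0)\,T}$.*

*(ii) Suppose that each observation reveals whether the executed action is optimal. Suppose also that some action $a_0$ names an optimal action with probability at least $1/2$ in every environment. Then, for every prior, Körner-IDS has regret at most $\sqrt{80\,\Psi(\mu_0)\,T}$.*

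*(iii) In Example 1, Körner-IDS has regret at most $3$.*

The information ratio bounds of Russo and Van Roy (2016) give the hypothesis of (i) with $\Gamma=|\mathcal A|/2$ in general and $\Gamma=d/2$ for $d$-dimensional linear bandits. Their regret bounds therefore carry over.

*Proof.* If the minimized ratio is always at most $\Gamma$, the Cauchy–Schwarz inequality bounds regret by $\sqrt{\Gamma T\sum_t\mathbb E[g_{\Psi,t}]}$. The sum telescopes and is at most $\Psi(\mu_0)$. For (i) and (ii), it thus suffices to bound the ratio.

(i) Let $\chi$ attain the minimum in (4). It remains feasible under $\mu'$, so
$$g_\Psi(\nu)\ge\mathbb I(\chi;\mathcal E)-\mathbb I(\chi;\mathcal E|Y_\nu)=\mathbb I(\chi;Y_\nu).$$
This proves (i) and shows that $g_\Psi$ is always nonnegative.

(ii) Let $q$ attain $\Psi(\mu)$, and write $x=q(S)$, $D=\mathbb E[1-x]$, and $\lambda=D/10$. Then $\Delta(q)\le D$, so we may assume $D>0$.

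Sample an action from $q$. If it proves optimal, replace $q$ by the point mass on that action, and otherwise keep $q$. This shows that
$$g_\Psi(q)\ge\mathbb E[x\ln(1/x)]\ge\mathbb E[x(1-x)]\ge\lambda\big(D-\mathbb P(x\le\lambda)\big).$$
If $\mathbb P(x\le\lambda)\le D/2$, the ratio of $q$ is at most $20$.

Otherwise, let $I$ be the action named by $a_0$, and replace $q$ by $(1-\lambda)q+\lambda\mathbf 1_I$. This multiplies $q(S)$ by at least $1-\lambda$. On the event $\{x\le\lambda,\ I\in S\}$, which has probability at least $5\lambda/2$, the factor is at least $2(1-\lambda)$. Since $\lambda\le1/10$,
$$g_\Psi(a_0)\ge\ln(1-\lambda)+\tfrac52\lambda\ln2\ge\lambda/2=D/20.$$
Execute $a_0$ with probability $D$ and sample from $q$ otherwise. The shortfall is at most $2D$ and the gain is at least $D^2/20$, so the ratio is at most $80$.

(iii) By Jensen's inequality, $\Psi(\mu)\ge-\ln\max_i\mu(\theta_i=1)$. The uniform distribution over arms attains this bound under the prior, so $\Psi(\mu_0)=\ln B$. At time zero, since $T\ge4$,
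$$g_\Psi(\text{pull})\le\ln B-(1-1/B)\ln(B-1)\le1,$$
$$g_\Psi(\text{survey})\le p\ln B+\ln\frac{1+\sigma}{1-\sigma}\le1.$$
After a referral, assign probability $1/2$ to the named arm and spread the rest uniformly over arms. This gives
$$g_\Psi(\text{referral})\ge(1-\beta)\ln B-\ln2\ge3.$$

The referral has shortfall $1$, and every other action has shortfall at least $0.7$. Moving probability $w>0$ away from the referral thus multiplies the ratio by at least $(1-0.6w)/(1-2w/3)>1$. Hence the agent begins with a referral.

At each later time, Lemma 4 in Appendix A bounds the agent's shortfall by twice that of the named arm. In expectation, this is at most $2/T$. Total regret is at most $3$. ∎

# 6 Closing Remarks

A learning target requires the agent to say what it wants to know before it looks. When many answers are acceptable and observations are rich, this requirement can turn constant regret into linear regret. Better targets, adaptive targets, longer information horizons, and the familiar alternatives to entropy do not repair this in general.

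Our lower bounds concern agents that score what actual observations reveal about the environment. A designer who already knows that referrals are the answer can evade them. She could make the agent discard surveys, supply artificial pseudo-observations, or define the target as the arm that the next referral will name. The last option depends on future observation noise, and so falls outside Section 2.2. Our environments are also constructed ones, and we make no claim about how often the phenomenon occurs in applications.

The Körner gain shows that a general-purpose measure of information can recognize a referral without such help. We have not shown that it is efficient for every learnable problem, and it still looks only one step ahead. Characterizing its reach, and approximating it when actions are policies, remain open.

# Appendix A: Two Properties of IDS

The first property below appears in Kirschner et al. (2021).

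**Lemma 4.** *Let $\Delta\le1$ and $g\ge0$ be linear functions of the action distribution, and let $\nu$ solve (1). Write $d=\min_a\Delta(a)$ and $g^*=\max_ag(a)$. Then $\Delta(\nu)\le2d_+$. If $d>0$ and $g^*>0$, then also $\Delta(\nu)^2\le4d\,g(\nu)/g^*$.*

*Proof.* If $d\le0$ or $g^*=0$, the tie-breaking rule gives $\Delta(\nu)=d$. Otherwise, suppose that $\Delta(\nu)>2d$. Mixing in a greedy action with weight $w$ multiplies the ratio by at most
$$\frac{\big(1-w(1-d/\Delta(\nu))\big)^2}{1-w}.$$
This is less than one for small $w$, a contradiction.

For the second claim, execute a most informative action with probability $d$ and a greedy action otherwise. The shortfall is at most $2d$ and the gain is at least $dg^*$. ∎

# Appendix B: Proof of Theorem 2

**Construction.** Let $b=4\sqrt{\ln n}$, $\eta=1/(4b)$, and $K=\lceil64\eta^{-2}\ln n\rceil=O(\ln^2n)$. The environment is determined by independent uniform vectors $\theta^1,\ldots,\theta^K\in\{-1,1\}^n$, so $\mathbb H(\mathcal E)\le nK$.

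Let $h_1,\ldots,h_n\in\{-1,1\}^n$ be the orthogonal rows of a Hadamard matrix. Call a vector $\theta$ *flat* if $|\langle h_j,\theta\rangle|\le b\sqrt n$ for all $j$. By Hoeffding's inequality, a uniform vector fails to be flat with probability at most $2n^{-7}$. Let $\tilde\theta^l=\theta^l$ if $\theta^l$ is flat, and $\tilde\theta^l=0$ otherwise.

There are three kinds of actions.

- A *narrow probe* of vector $l$ pays $0$. It returns a uniform index $i$ and a sign with mean $\eta\tilde\theta^l_i$.
- A *wide probe* of vector $l$ pays $1/2$. It returns a uniform index $j$ and a sign with mean $\langle h_j,\tilde\theta^l\rangle/(2b\sqrt n)$.
- A *guess* specifies an index $i_l$ and a sign $y_l$ for each $l$. It pays $1$ if $\sum_ly_l\theta^l_{i_l}\ge\eta K/2$ and $0$ otherwise. It reveals only this reward.

All observations can be encoded with $2n$ symbols, and $\overline R_*=1$.

**An efficient agent.** Probe each vector narrowly once, and thereafter guess the returned indices and signs. The terms $y_l\theta^l_{i_l}$ are independent, with means at least $3\eta/4$. The guess fails with probability at most $e^{-\eta^2K/32}\le n^{-2}$. Regret is at most $K+1$ at horizons up to $n$.

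**Wide probes are more informative.** Fix a belief, a target $\chi$, and a vector $l$. Let $z=\mathbb E[\tilde\theta^l|\chi]$ and $V=\mathbb E\|z-\mathbb Ez\|_2^2$. For signs with means $u$ and $v$, Pinsker's inequality and the chi-squared bound give
$$\frac{(u-v)^2}2\le\mathbf d_{\rm KL}(u\|v)\le\frac{(u-v)^2}{1-v^2}.\tag{5}$$
Since $\sum_j\langle h_j,x\rangle^2=n\|x\|_2^2$,
$$\mathbb I(\chi;\text{wide})\ge\frac V{8b^2n}=\frac{2\eta^2V}n\ge\frac{\eta^2V}{(1-\eta^2)n}\ge\mathbb I(\chi;\text{narrow}).$$
Mutual information is linear in the action distribution, and wide probes pay more. Hence the agent never uses a narrow probe.

**Wide probes are useless.** Let $\mathcal D$ consist of $T$ wide probes of each vector, generated in advance. Fix $l$ and $i$, write $\theta=\theta^l$, and let $\theta'$ be $\theta$ with coordinate $i$ reversed. Let $\Lambda$ be the log-likelihood ratio of the probes of vector $l$ under $\theta$ and $\theta'$.

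Condition on $\theta$, and suppose that $\theta$ and $\theta'$ are both flat. For each probe, the two sign means lie in $[-1/2,1/2]$ and differ by $1/(b\sqrt n)$. Thus $\Lambda$ is a sum of $T$ independent terms, each of magnitude at most $2/(b\sqrt n)$. By (5), its mean lies between $0$ and $4T/(3b^2n)\le\eta/8$. Hoeffding's inequality gives
$$\mathbb P(|\Lambda|>\eta/4\mid\theta)\le2e^{-n/(8192T)}\le2n^{-12}.$$
Allowing for vectors that are not flat, $\mathbb P(|\Lambda|>\eta/4)\le6n^{-7}$.

Given $\mathcal D$ and all other coordinates, the mean of $\theta_i$ has magnitude $\tanh(|\Lambda|/2)$. Therefore
$$|\mathbb E[\theta_i|\mathcal D]|\le\eta/8+\mathbb P(|\Lambda|>\eta/4\mid\mathcal D).$$
By Markov's inequality and a union bound, all $nK$ posterior means have magnitude at most $\eta/4$, except with probability $48Kn^{-6}/\eta=o(1)$. The $K$ vectors are independent given $\mathcal D$. On this event, any guess based on $\mathcal D$ succeeds with probability at most $e^{-\eta^2K/32}\le n^{-2}$.

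Simulate the agent using $\mathcal D$, answering every guess with failure. The simulation agrees with the true process up to and including the first successful guess. A success within $T$ steps thus has probability at most $o(1)+Tn^{-2}\le1/2$. Without a success, each step has shortfall at least $1/2$. Regret is at least $T/4$. ∎

# Appendix C: Proof of Theorem 3

The target will be a simulated history of $\pi$. We generate it by correlated sampling (Holenstein, 2007), with a margin of the kind used in replicable learning (Impagliazzo et al., 2022). The argument that follows the most probable branch resembles analyses of greedy active learning (Dasgupta, 2004).

**The target.** Let $\kappa=\delta/(10N)$ and $h=\kappa/(2\sqrt m)$. A *seed* consists of the coin tosses of $\pi$ and independent uniform points $(o_{tj},u_{tj})\in\mathcal O\times(0,1)$, for $t<N$ and $j\ge1$.

Given $\mathcal E$ and the seed, simulate $N$ steps of $\pi$. If the action at step $t$ is $a$, let $j_t$ be the first index $j$ with $u_{tj}\le\rho(o_{tj}|a)$, and return $o_{tj_t}$. Over the randomness of the seed, this observation has distribution $\rho(\cdot|a)$.

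Call the step *safe* if $j_t\le Q$ and
$$\sqrt{\rho(o_{tj_t}|a)}\ge\sqrt{u_{tj_t}}+h.$$
The first condition fails with probability $(1-1/|\mathcal O|)^Q\le\kappa$. The second fails with probability
$$\sum_o\Big[\rho(o|a)-\big(\sqrt{\rho(o|a)}-h\big)_+^2\Big]\le2h\sqrt m=\kappa.$$
Let $\chi=(j_0,\ldots,j_{N-1})$ if all steps are safe, and let $\chi=\bot$ otherwise.

At some time $t_0<N$, the expected shortfall of $\pi$ is at most $\epsilon=\mathrm{Regret}(N|\pi)/N$. Let $A_\chi$ be the simulated action at time $t_0$, or an arbitrary fixed action if $\chi=\bot$. Averaging over seeds,
$$\mathbb E[\overline R_*-\overline R_{A_\chi}]+4\,\mathbb P(\chi=\bot)\le\epsilon+10N\kappa=\epsilon+\delta.\tag{6}$$
Fix a seed for which (6) holds. Then $\chi$ is a function of $\mathcal E$, it determines $A_\chi$, and $\mathbb H(\chi)\le N\ln(Q+1)$.

**Uncertainty implies available information.** Fix any belief $\mu$. For a string $s$ of length $t\le N$, let $w(s)$ be the probability that $\chi\ne\bot$ and $\chi$ begins with $s$. If $t<N$, the string determines the next simulated action $a$.

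Let $P$ be the distribution of a real observation from $a$. When $w(sj)>0$, let $P_j$ be its distribution given that $\chi$ begins with $sj$. For two such indices $j<j'$,
$$P_j(o_{tj})\ge(\sqrt{u_{tj}}+h)^2,\qquad P_{j'}(o_{tj})\le u_{tj}.$$
Hence $\|\sqrt{P_j}-\sqrt{P_{j'}}\|_2\ge h$, and at most one index satisfies $\|\sqrt{P_j}-\sqrt P\|_2<h/2$. Since $\mathbf d_{\rm KL}(P_j\|P)\ge\|\sqrt{P_j}-\sqrt P\|_2^2$,
$$g^*\ge g(a)\ge\sum_jw(sj)\,\mathbf d_{\rm KL}(P_j\|P)\ge\frac{h^2}4\Big(w(s)-\max_jw(sj)\Big).$$

Starting from the empty string, repeatedly append a most probable index, ending at a string $s^*$ of length $N$. Summing the last inequality along this path gives
$$1-w(s^*)\le\mu(\chi=\bot)+Lg^*,\qquad L=\frac{4N}{h^2}=\frac{1600\,mN^3}{\delta^2}.$$
The action $A_{s^*}$ equals $A_\chi$ with probability at least $w(s^*)$. In the notation of Lemma 4, it follows that $d\le\mu(\chi=\bot)+Lg^*$.

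**Regret.** If $d\le2\mu(\chi=\bot)$, Lemma 4 gives $\Delta(\nu)\le4\mu(\chi=\bot)$. Otherwise $0<d\le2Lg^*$, and Lemma 4 gives $\Delta(\nu)^2\le8Lg(\nu)$. At every time, therefore,
$$\Delta_t\le4\,\mathbb P(\chi=\bot|H_t)+\sqrt{8Lg_t}.$$
By the chain rule, $\sum_t\mathbb E[g_t]\le\mathbb H(\chi)$. Summing over time and applying (6) and the Cauchy–Schwarz inequality,
$$\mathrm{Regret}(T|\pi_{\rm IDS})\le(\epsilon+\delta)T+\sqrt{8LTN\ln(Q+1)}.$$
The result follows because $\sqrt{12800}<114$. ∎
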